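# Equations Between Subjective Probabilities: Decidable Cases of Model Checking with Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking the logic $\mathbf{CTL^*KP}$ of time, knowledge and subjective probability is undecidable under synchronous perfect recall, even for a single reachability formula. The security properties that motivate the logic have a different shape: they say that an equation between probabilities is maintained, or is restored. We show that a large class of such properties is decidable in finite partially observed Markov chains with rational probabilities, under both the perfect recall and the clock semantics. The class contains polynomial equations between probabilities of qualitative formulas. It is closed under conjunction, disjunction, the knowledge operators of all agents, safety formulas under either path quantifier, and the operators $AFG$ and $AGF$.

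The main tool is a pumping lemma for products of possibly singular rational matrices. It implies that an equation holding infinitely often on every run does so with bounded gaps. For the fixed formula $AGF(\Pr_i(p)=1/2)$ under perfect recall, the worst-case gaps are doubly exponential, and model checking is EXPSPACE-complete. The problem becomes undecidable if $A$ is replaced by $E$ or by "with probability one", or if a fairness assumption is added. The case $AF(\Pr_i(p)=1/2)$, which includes the Skolem problem, is left open.

## 1 Introduction

Model checking asks whether a finite description of a system satisfies a logical specification. Specifications concerning information flow must refer to what an observer can infer. The safest assumption about an adversarial observer is that it remembers everything it has seen. For logics of knowledge and time without common knowledge, this assumption of *perfect recall* is compatible with decidability [MS99].

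Subjective probability changes the picture. Van der Meyden and Patra [MP15] define a logic $\mathbf{CTL^*KP}$, interpreted in partially observed Markov chains, and prove that model checking $EF(\Pr_i(p)>c)$ under perfect recall is undecidable. They also prove undecidability for two extensions of the probabilistic monadic logic of [BRS06]. One adds polynomials in probabilities taken at different times. The other allows set variables to be quantified into probability terms.

The known positive results for perfect recall restrict the language sharply. The temporal operators of [HLM11] have finite reach. Huang and Kwiatkowska [HK16] treat the limit-sure knowledge of one agent about a special class of propositions. Carelli and Finkbeiner [CF26], for a related logic, give a decidable qualitative fragment and a polynomial time linear fragment. The latter can state that equations between conditional probabilities hold at all times.

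There is, however, a mismatch in [MP15] between the formulas that motivate the logic and those shown to be undecidable. The motivating example is Shannon's notion of secrecy, expressed by the *equation* $\Pr_i(\phi)=\mathrm{Prior}_i(\phi)$. The undecidable formulas ask whether some numerical condition can be *reached*. A footnote in [MP15] points in the same direction: the result on polynomials needs an existential quantifier, where an earlier version had a universal one. We therefore ask the following question.

> Which temporal and epistemic assertions about equations between subjective probabilities can be model checked under perfect recall?

Our contribution is a decidable fragment that goes well beyond invariance. It allows any number of agents, arbitrarily nested knowledge, and both path quantifiers. It also contains two liveness operators, saying that on every run an equation holds from some point on, or holds infinitely often. Writing $e$ for $\Pr_i(p)=1/2$, the situation for the simplest formulas under perfect recall is as follows.

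| | $Ge$ | $FGe$ | $GFe$ | $Fe$ |
|---|---|---|---|---|
| $A$ | in P (known) | in PSPACE | EXPSPACE-complete | open, Skolem-hard |
| $E$ | decidable | undecidable | undecidable | undecidable |

The central entry is $AGFe$. Berstel and Mignotte [BM76] showed how to decide whether a linear recurrence has infinitely many zeros. Li and Ying [LY14] extended this to all infinite products of a finite set of unitary matrices. The matrices that update an agent's beliefs are singular in general. We handle arbitrary rational matrices and determine the complexity exactly.

Section 2 recalls the semantics and defines the fragment. Section 3 relates formulas to rational series. Section 4 proves the pumping lemma and the decidability results, including one for the universal equational sentences of the monadic logic. Section 5 contains the complexity and undecidability results, and Section 6 concludes. We discuss further related work alongside the results that it concerns.

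## 2 Probabilistic Knowledge and Equations

### 2.1 Partially Observed Markov Chains

We use the semantics of [MP15], stated directly in terms of paths. A *PO-DTMC* is a tuple $M=(S,PI,PT,O_1,\dots,O_n,\pi)$. Here $S$ is a finite set of states, $PI$ is an initial distribution, $PT$ is a stochastic matrix, $O_i$ is the observation function of agent $i$, and $\pi$ labels states with atomic propositions. All probabilities are rational.

For a nonempty word $\rho=s_0\dots s_m$, put
$$\mu(\rho)=PI(s_0)\,PT(s_0,s_1)\cdots PT(s_{m-1},s_m).$$
We call $\rho$ a *path* if $\mu(\rho)>0$. A *run* is an infinite word whose nonempty prefixes are all paths. We also write $\mu$ for the induced measure on runs.

For paths of equal length, $\rho\sim_i^{\mathtt{spr}}\rho'$ means that they give agent $i$ the same sequence of observations. Similarly, $\rho\sim_i^{\mathtt{clk}}\rho'$ means that they give it the same final observation. These relations define the *synchronous perfect recall* and *clock* semantics. Both are recognized by finite automata reading the two paths in parallel. We omit the superscript when an argument applies to both.

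Formulas of $\mathbf{CTL^*KP}$ are built from propositions using the Boolean connectives, $X$, $U$, $A$, $K_i$, and comparisons $f(P_1,\dots,P_k)\bowtie c$. In a comparison, $f$ is a rational polynomial, $c$ is rational, and each $P_j$ has the form $\Pr_i(\phi)$ or $\mathrm{Prior}_i(\phi)$.

Formulas are evaluated at pairs $(r,m)$ consisting of a run and a time. The operators $X$ and $U$ have their usual meaning, and the others are interpreted as follows.

- $A\phi$ holds if $\phi$ holds at $(r',m)$ whenever $r'[0..m]=r[0..m]$.
- $K_i\phi$ holds if $\phi$ holds at $(r',m)$ whenever $r'[0..m]\sim_i r[0..m]$.
- $\Pr_i(\phi)$ is the probability that $\phi$ holds at $(r',m)$, conditional on $r'[0..m]\sim_i r[0..m]$.
- $\mathrm{Prior}_i(\phi)$ is the value of $\Pr_i(\phi)$ at $(r,0)$.

We use the abbreviations $E$, $F$, $G$, and the weak until $\phi\,W\,\psi=(\phi\,U\,\psi)\lor G\phi$. For $x\in\{\mathtt{spr},\mathtt{clk}\}$, we write $M\models^x\phi$ if $\phi$ holds at time $0$ of every run.

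### 2.2 The Equational Fragment

Call a formula *qualitative* if all its comparisons have the form $\Pr_i(\phi)=1$. Negation is unrestricted in qualitative formulas. A *qualitative state formula* is a qualitative formula in which every $X$ and $U$ lies in the scope of some $A$, $K_i$ or $\Pr_i$.

The *equational formulas* $\sigma$ and *safety formulas* $\psi$ are given by
$$
\begin{aligned}
\sigma &::= \chi \mid f(P_1,\dots,P_k)=c \mid \sigma\land\sigma \mid \sigma\lor\sigma \mid K_i\sigma \mid A\psi \mid E\psi \mid AFG\sigma \mid AGF\sigma\\
\psi &::= \sigma \mid \psi\land\psi \mid \psi\lor\psi \mid X\psi \mid \psi\,W\,\psi .
\end{aligned}
$$
Here $\chi$ is a qualitative state formula, and each $P_j$ is $\Pr_i(\phi)$ or $\mathrm{Prior}_i(\phi)$ for some agent $i$ and qualitative formula $\phi$. Note that $G\psi=\psi\,W\,\mathit{false}$ is a safety formula. The truth of an equational formula at $(r,m)$ depends only on $r[0..m]$, so we speak of its truth at a path.

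### 2.3 Discussion

The fragment contains all the state formulas of the logic of knowledge and branching time. The following examples illustrate its numerical part. In them, $a$ is an adversary and $b$ is an honest agent.

**Secrecy.** The formula $AG(\Pr_a(p)=\mathrm{Prior}_a(p))$ says that $a$'s probability for $p$ never moves. With $EG$ in place of $AG$, it says that this is so on some run.

**Recovery.** Let $p$ be a bit of a key that is refreshed from time to time. Then $AGF(\Pr_a(p)=1/2)$ permits leaks, but requires that the adversary's advantage always be wiped out again.

**Agreement.** The formula $AFG(\Pr_a(p)-\Pr_b(p)=0)$ says that the two agents eventually agree forever.

**Knowledge of secrecy.** The formula $AG(\neg\mathit{send}\lor K_b\,AX(\Pr_a(p)=1/2))$ says that $b$ sends only when it knows that the adversary will have no advantage afterwards.

## 3 Relating the Logic to Rational Series

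Let $\Gamma$ be a finite alphabet. A function $\Phi:\Gamma^*\to\mathbb Q$ is a *rational series of dimension $d$* if $\Phi(w)=xT_wg$. Here $x$ is a rational row vector, $g$ is a rational column vector, each letter $a$ has a rational $d\times d$ matrix $T_a$, and $T_{a_1\dots a_n}=T_{a_1}\cdots T_{a_n}$. We use the following standard facts [BR11], all of which are effective.

- **(R1)** Rational series are closed under linear combinations and pointwise products. They include every function computed by a deterministic finite automaton with rational outputs.
- **(R2)** If $\Phi$ is rational over $\Gamma\times\Gamma'$, then $w\mapsto\sum_{|w'|=|w|}\Phi(w,w')$ is rational over $\Gamma$.
- **(R3)** A nonzero series of dimension $d$ is nonzero on some word of length less than $d$. Whether a series is zero can be tested in polynomial time.
- **(R4)** If $h$ is a polynomial of degree at most $D$ in $d$ variables, then $w\mapsto h(xT_w)$ is rational of dimension at most $(D+1)^d$.

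Fix $M$ and one of the two semantics. A series $\Phi$ over $S$ *represents* $\sigma$ if, for every path $\rho$, the formula $\sigma$ holds at $\rho$ exactly when $\Phi(\rho)=0$. Multiplying by the indicator function of the paths, we may always assume that $\Phi$ vanishes on words that are not paths.

For a path $\rho=s_0\dots s_m$, let $\theta_\phi(\rho)$ be the probability that $\phi$ holds at time $m$, given that the run begins with $\rho$. The first lemma combines standard constructions [MS99, CY95].

**Lemma 1.** *The set of paths satisfying a qualitative state formula is effectively regular. For qualitative $\phi$, one can construct a finite automaton with rational outputs that computes $\theta_\phi$.*

**Proof:** We prove the two claims together by induction. Propositions and Boolean connectives are immediate.

A qualitative $\phi$ is a linear time formula over its maximal state subformulas. Take a deterministic automaton that evaluates these subformulas, and form its product with $M$. This is a finite Markov chain. The product state reached by $\rho$ determines both $\theta_\phi(\rho)$ and the truth of $A\phi$ at $\rho$. Both are computable, and $\theta_\phi(\rho)$ is rational [CY95].

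Now $K_i\phi$ holds at $\rho$ iff $A\phi$ holds at all $\rho'\sim_i\rho$. Since paths have positive measure, $\Pr_i(\phi)=1$ holds at $\rho$ iff $\theta_\phi(\rho')=1$ for all $\rho'\sim_i\rho$. Both conditions are regular, by projection and complementation. $\Box$

**Proposition 2.** *Qualitative state formulas, and the equations $f(P_1,\dots,P_k)=c$ of the fragment, are effectively representable. The representable formulas are effectively closed under $\land$, $\lor$ and $K_i$.*

**Proof:** Qualitative state formulas are covered by Lemma 1 and (R1). At a path $\rho$, we have
$$\Pr\nolimits_i(\phi)=\frac{\sum_{\rho'\sim_i\rho}\mu(\rho')\,\theta_\phi(\rho')}{\sum_{\rho'\sim_i\rho}\mu(\rho')}.$$
The function $\mu$ is rational, so the numerator and denominator are rational by (R1) and (R2). The denominator is positive on paths. The value of $\mathrm{Prior}_i(\phi)$ is a computable rational number that depends only on the first letter of $\rho$. Clearing denominators in $f(P_1,\dots,P_k)-c$ therefore gives a representing series.

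Suppose that $\Phi_1$ and $\Phi_2$ represent $\sigma_1$ and $\sigma_2$. Then $\Phi_1^2+\Phi_2^2$ represents $\sigma_1\land\sigma_2$, and $\Phi_1\Phi_2$ represents $\sigma_1\lor\sigma_2$. The series $\rho\mapsto\sum_{\rho'\sim_i\rho}\mu(\rho')\Phi_1(\rho')^2$ represents $K_i\sigma_1$. $\Box$

For the lower bounds we need a converse. It combines a construction of Turakainen [Tur69] with the encoding of probabilistic automata in [MP15]. Recall that $e$ abbreviates $\Pr_i(p)=1/2$.

**Proposition 3.** *Given a rational series $\Phi$ over $\Gamma$, one can construct in polynomial time a PO-DTMC $M_\Phi$ with the following properties.*

1. *Agent $i$ first observes a fixed symbol $\iota$. From every state, its next observation is uniformly distributed over $\Gamma$.*
2. *Under perfect recall, $e$ holds at a path with observations $\iota w$ iff $\Phi(w)=0$.*

**Proof:** Let $\Phi(w)=xT_wg$ have dimension $d$. Put $n=d+2$, and write $\mathbf 1$ for a column of ones. Define
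$$
x'=(-x\mathbf 1,\;x,\;0),\qquad
T'_a=\begin{pmatrix}0&0&0\\-T_a\mathbf 1&T_a&0\\ \mathbf 1^{\top}T_a\mathbf 1&-\mathbf 1^{\top}T_a&0\end{pmatrix},\qquad
g'=\begin{pmatrix}0\\ g\\ -\mathbf 1^{\top}g\end{pmatrix}.
$$
Then $x'T'_wg'=\Phi(w)$. The vectors $x'$ and $g'$ sum to zero, as do all rows and columns of each $T'_a$.

For a small rational $\varepsilon>0$, the vector $v=\mathbf 1^{\top}/n+\varepsilon x'$ is a distribution, the matrices $\hat T_a=\mathbf 1\mathbf 1^{\top}/n+\varepsilon T'_a$ are stochastic, and $\eta=\mathbf 1/2+\varepsilon g'$ has entries in $(0,1)$. Because the sums above vanish,
$$v\hat T_w\eta=\tfrac12+\varepsilon^{|w|+2}\,\Phi(w).$$

The states of $M_\Phi$ are triples $(j,a,b)$ with $1\le j\le n$, $a\in\Gamma\cup\{\iota\}$ and $b\in\{0,1\}$. The agent observes $a$, and $p$ holds iff $b=1$. Initially $a=\iota$ and $j$ has distribution $v$. At each step $a$ is drawn uniformly from $\Gamma$, and $j$ moves according to $\hat T_a$. At every time, $b$ is drawn afresh and equals $1$ with probability $\eta_j$.

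Given the observations $\iota w$, the index $j$ has distribution $v\hat T_w$. Hence $\Pr_i(p)=v\hat T_w\eta$, as required. $\Box$

## 4 Decidability Results

### 4.1 Background

It remains to treat the temporal operators. Call an invertible matrix *nondegenerate* if no quotient of two distinct eigenvalues is a root of unity. We use the following form of the Skolem–Mahler–Lech theorem (see [EPSW03]).

**Theorem 4.** *Let $B$ be an invertible nondegenerate rational matrix, and let $v,w$ be rational vectors. Then the sequence $(vB^nw)_{n\ge0}$ is either identically zero or has finitely many zeros.*

The theorem gives no bound on the positions of the zeros, and we shall not need one.

The pumping lemmas of Jacob [Jac80] and Reutenauer [Reu80] find, in a long word with nonzero value, a factor that can be repeated so that infinitely many of the resulting words have nonzero value. We need a stronger conclusion: *all but finitely many prefixes* of the pumped infinite word must have nonzero value. This includes prefixes that end inside the repeated factor.

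The first step of our proof is the rank argument familiar from those lemmas. The second uses a triangular matrix in the manner of Frankl [Fra82].

### 4.2 A Pumping Lemma

**Lemma 5.** *There is a computable function $N(d)\le 2^{2^{O(d\log(d+1))}}$ with the following property. Let $N=N(d)$. Let $x,g$ be rational vectors and $T_1,\dots,T_N$ rational $d\times d$ matrices such that*
$$xT_1\cdots T_t\,g\ne0\qquad\text{for all }0\le t\le N.$$
*Then there are $0\le a<b\le N$ such that $x\Pi g\neq0$ for all but finitely many of the prefix products $\Pi$ of the infinite sequence*
$$T_1,\dots,T_a,\,(T_{a+1},\dots,T_b)^\omega .$$

**Proof:** Put
$$k(m)=(2d^{10}+1)^{d^2}(m+1)^d+2,\qquad m_0=1,\qquad m_{l+1}=k(m_l)\,m_l,\qquad N=m_d .$$
We have $\log m_{l+1}\le(d+1)\log m_l+O(d^3)$, which gives the stated bound.

Write $x_t=xT_1\cdots T_t$ and $R(s,t)=T_{s+1}\cdots T_t$. Matrices act on row vectors, and kernels are understood accordingly.

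*Step 1: blocks of equal rank.* Let $r_l$ be the largest rank of a product of $m_l$ consecutive matrices. Since $x_N\neq0$, we have $d\ge r_0\ge\dots\ge r_d\ge1$. So $r_l=r_{l+1}=r$ for some $l<d$.

Put $m=m_l$ and $k=k(m)$, and choose $s$ such that $R(s,s+km)$ has rank $r$. Let $t_i=s+im$, and let $R_{ij}=R(t_i,t_j)$ for $0\le i<j\le k$. Each $R_{ij}$ is a factor of $R_{0k}$ and has a factor of length $m$, so its rank is exactly $r$. In particular,
$$\ker R_{ij}=\ker R_{i,i+1}.\tag{1}$$

Choose an $r\times d$ matrix $C$ and a $d\times r$ matrix $D$ with $CR_{0k}D=I_r$. For $0<i<k$, put $Y_i=CR_{0i}$ and $Z_i=R_{ik}D$. Then $Y_iZ_i=I_r$.

Let $0<i<j<k$. The matrix $Y_j=Y_iR_{ij}$ has rank $r$, so its rows span the row space of $R_{ij}$. Thus $R_{ij}=QY_j$ for some matrix $Q$. Multiplying on the right by $Z_j$ gives $Q=R_{ij}Z_j=Z_i$. Hence
$$R_{ij}=Z_iY_j.\tag{2}$$

*Step 2: choosing the loop.* For an $r\times r$ matrix $B$, define
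$$\Delta(B)=\prod_{L=2}^{2d^4}\det\Big(\sum_{h=0}^{L-1}B^h\otimes B^{L-1-h}\Big).$$
This is a polynomial of degree at most $2d^{10}$ in the entries of $B$, and $\Delta(I_r)\ne0$.

We claim that a rational $B$ with $\Delta(B)\ne0$ is invertible and nondegenerate. The $L$-th determinant is the product of the numbers $\sum_h\lambda^h\nu^{L-1-h}$ over all pairs of eigenvalues $\lambda,\nu$ of $B$. It vanishes if $0$ is an eigenvalue, or if some $\lambda/\nu$ is a root of unity of order $L$. A quotient $\lambda/\nu$ has degree at most $d^2$ over $\mathbb Q$. If it is a root of unity of order $L$, then $\sqrt{L/2}\le\varphi(L)\le d^2$, so $L\le2d^4$. This proves the claim.

For $0<i<k$, define a polynomial in the entries of an $r\times d$ matrix $Y$ and a row vector $y$ by
$$H_i(Y,y)=\Delta(YZ_i)\prod_{t_i\le t<t_{i+1}}yR(t_i,t)g .$$
Its degree is at most $2d^{10}$ in $Y$ and at most $m$ in $y$. So these $k-1$ polynomials lie in a space of dimension at most $k-2$, and are linearly dependent.

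On the other hand,
$$H_i(Y_i,x_{t_i})=\Delta(I_r)\prod_{t_i\le t<t_{i+1}}x_tg\ne0 .$$
If $H_i(Y_j,x_{t_j})$ vanished for all $i<j$, the matrix of these values would be triangular with nonzero diagonal. The polynomials would then be independent. We may therefore fix $0<i<j<k$ with
$$H_i(Y_j,x_{t_j})\ne0.\tag{3}$$
Put $a=t_i$, $b=t_j$ and $B=Y_jZ_i$. By (3), the matrix $B$ is invertible and nondegenerate.

*Step 3: repeating the loop.* For $a\le t<b$ and $n\ge0$, put
$$u_t(n)=x_aZ_iB^{\,n-1}Y_jR(a,t)g .$$
By (2), for $n\ge1$ this equals $x_aR_{ij}^{\,n}R(a,t)g$. It is thus the value obtained after $n$ copies of the loop and $t-a$ further matrices. By Theorem 4, it suffices to show that no sequence $u_t$ is identically zero.

If $t<t_{i+1}$, then $u_t(1)=x_bR(a,t)g$. This is one of the factors in (3), so it is nonzero.

If $t\ge t_{i+1}$, let $y=x_aZ_iB^{-1}Y_j$. By (2), we have $yR_{ij}=x_aZ_iY_j=x_aR_{ij}$. By (1), it follows that $yR_{i,i+1}=x_aR_{i,i+1}$, and hence $yR(a,t)=x_t$. Therefore $u_t(0)=x_tg\ne0$. $\Box$

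We remark that $N(d)$ depends neither on the entries of the matrices nor on how many distinct matrices occur. If all the matrices are invertible, we may take $l=0$ in Step 1, and the singly exponential length $m_1$ suffices. Theorem 11 shows that a doubly exponential length is needed in general.

### 4.3 The Temporal Operators

For safety formulas we adapt a known method, based on descending chains of algebraic sets. It has been used for termination of programs with equality guards [LZC+15] and for zeroness of polynomial automata [BDSW17].

**Proposition 6.** *Let $\psi$ be built from $\sigma_1,\dots,\sigma_k$ using $\land,\lor,X,W$. Given series representing the $\sigma_j$, one can compute series representing $A\psi$ and $E\psi$.*

**Proof:** By taking a direct sum, we may assume that $\sigma_j$ is represented by $\rho\mapsto xT_\rho g_j$, with common $x$ and $T$ of dimension $d$.

A *configuration* is a pair $(s,y)\in S\times\mathbb R^d$. Its successors are the pairs $(s',yT_{s'})$ with $PT(s,s')>0$, and its label is $\{j: yg_j=0\}$. A path $\rho$ ending in $s$ has the same labelled tree of continuations as the configuration $(s,xT_\rho)$.

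Call a set $V$ of configurations *closed* if each slice $\{y:(s,y)\in V\}$ is the real zero set of a rational polynomial. Let $\mathrm{Pre}_E(V)$ be the set of configurations with some successor in $V$. Let $\mathrm{Pre}_A(V)$ be the set of those with all successors in $V$. Closed sets are effectively closed under these two operators and under finite unions and intersections. Equality of closed sets is decidable, by Tarski's theorem. Descending chains of closed sets stabilize, by Hilbert's basis theorem.

The label sequences satisfying $\psi$ form an $\omega$-regular safety language $L_0$ [Sis94]. It has finitely many residuals, which can be computed. Write $L/J$ for the residual of $L$ by the label $J$. Since $\psi$ is positive in the $\sigma_j$, every residual $L$ satisfies $L/J\subseteq L/J'$ whenever $J\subseteq J'$.

Fix $\mathcal Q\in\{A,E\}$. Let $V_n(L)$ be the set of configurations from which all (respectively, some) label sequences of length $n$ are prefixes of words in $L$. The set $V_0(L)$ is empty if $L$ is empty, and contains every configuration otherwise. By the monotonicity just noted,
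$$V_{n+1}(L)=\bigcup_{J\subseteq\{1,\dots,k\}}\Big(\{(s,y): yg_j=0\text{ for all }j\in J\}\cap\mathrm{Pre}_{\mathcal Q}\big(V_n(L/J)\big)\Big).$$
So all these sets are closed and computable.

The finite tuple $(V_n(L))_L$ decreases with $n$, and each tuple determines the next. We may therefore compute the tuples until two consecutive ones agree, and this gives the limit. Since $L_0$ is a safety language, the limit of $V_n(L_0)$ is the set of configurations satisfying $\mathcal Q\psi$. For $\mathcal Q=E$ this uses König's lemma.

If the polynomials $h_s$ define the slices of this limit, then $\rho\mapsto h_{\mathrm{last}(\rho)}(xT_\rho)$ represents $\mathcal Q\psi$. It is rational by (R1) and (R4). $\Box$

The pumping lemma reduces the two liveness operators to safety. Define $\beta_0=G\sigma$ and $\beta_{j+1}=\sigma\,W\,X\beta_j$. The safety formula $\beta_j$ says that $\sigma$ fails at most $j$ times.

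**Proposition 7.** *Let $\sigma$ be represented by a series $\Phi$ of dimension $d$ that vanishes on words that are not paths. Let $N=N(d)$. Then, at every path,*
$$AGF\sigma\iff AG(\sigma\lor X\sigma\lor\dots\lor X^N\sigma),\qquad\quad AFG\sigma\iff A\beta_N .$$

**Proof:** The implications from right to left are clear.

Suppose that on some continuation of the path, $\sigma$ fails at $N+1$ consecutive times. Apply Lemma 5 to the vector reached at the first of these times and the matrices of the next $N$ letters. We obtain an infinite continuation on whose prefixes $\Phi$ is eventually nonzero. It is a run, because $\Phi$ vanishes off paths. On this run $\sigma$ fails from some time on, so $AGF\sigma$ is false.

Suppose instead that on some continuation, $\sigma$ fails at times $t_0<\dots<t_N$. Apply Lemma 5 to the vector reached at time $t_0$, taking as $T_j$ the product of the matrices of the letters at times $t_{j-1}+1,\dots,t_j$. We obtain a continuation $vu^\omega$ with $\Phi(vu^n)\ne0$ for all large $n$. Again this is a run, so $AFG\sigma$ is false. $\Box$

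**Theorem 8.** *Given a PO-DTMC $M$, an equational formula $\sigma$ and $x\in\{\mathtt{spr},\mathtt{clk}\}$, one can compute a rational series representing $\sigma$. In particular, it is decidable whether $M\models^x\sigma$.*

**Proof:** The series is constructed by induction on $\sigma$, using Propositions 2, 6 and 7. To decide whether $M\models^x\sigma$, evaluate it on the paths consisting of a single state. $\Box$

### 4.4 Mixed Time and Quantifying-in

The monadic logic $\mathbf{WMLOKP}$ of [MP15] has time variables $t$, and variables $X$ ranging over finite sets of times. Its formulas are evaluated on a run under an assignment $\tau$. The operator $K_{i,t}$ and the term $\Pr_{i,t}(\phi)$ refer to the knowledge and probability of agent $i$ at time $\tau(t)$. The term $\Pr(\phi)$ is an unconditional probability.

Call a sentence *universal equational* if it is built using $\land$, $\lor$, $K_{i,t}$, $\forall t$ and $\forall X$ from the following formulas:

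- the atoms $p(t)$, $X(t)$ and $t_1<t_2$, and their negations;
- equations $f(P_1,\dots,P_k)=c$ in which the arguments of the probability terms contain no knowledge or probability operators.

The arguments may contain arbitrary quantifiers, as well as free time and set variables. So both of the features shown to cause undecidability in [MP15] are allowed together. The universal formulas mentioned in the footnote of that paper are a special case.

**Theorem 9.** *Model checking universal equational sentences is decidable under both semantics.*

**Proof:** After renaming variables, universal quantifiers can be moved outwards across $\land$, $\lor$ and $K_{i,t}$. So let the sentence be $\forall y_1\dots y_k\,\gamma$, where $\gamma$ has quantifiers only inside probability terms.

Consider an assignment $\tau$ to $y_1,\dots,y_k$, and a path $\rho$ long enough to include all the times that occur in $\tau$. Encode the pair as a word over $S\times\{0,1\}^k$. The set of such codes is regular. The truth of $\gamma$ under $\tau$ on a run extending $\rho$ depends only on the code.

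The argument $\phi$ of a probability term is a formula of weak monadic second order logic. It can therefore be translated into a deterministic Muller automaton over $S\times\{0,1\}^k$. All the variable tracks are zero beyond the code. So the probability of $\phi$ given $(\rho,\tau)$ is a computable rational number, determined by the last state of $\rho$ and the automaton state reached.

For paths of equal length, the condition $\rho[0..\tau(t)]\sim_i\rho'[0..\tau(t)]$ is a regular property of $(\rho,\tau,\rho')$. We now repeat the proof of Proposition 2, summing over $\rho'$ with $\tau$ held fixed. For a term $\Pr(\phi)$, the sum is over all $\rho'$ of the same length as $\rho$. This gives a rational series that vanishes on a code exactly when $\gamma$ holds.

Multiply this series by the indicator function of the codes. The sentence holds iff the product is zero, which is decidable by (R3). $\Box$

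## 5 Complexity and Undecidability Results

Throughout this section we use perfect recall. For a chain with $n$ states, the formula $e$ is represented by
$$\Phi_e(\rho)=\sum_{\rho'\sim_i\rho}\mu(\rho')\big([\,p\in\pi(\mathrm{last}(\rho'))\,]-\tfrac12\big),$$
extended by zero off paths. This series has dimension at most $n^2+1$, with one initial coordinate and one for each pair of last states of $\rho$ and $\rho'$. Thus $AGe$ is decidable in polynomial time by (R3). This is the familiar linear algebra argument of [Tze92], also used in [CF26].

### 5.1 Programs with Assertions

A *program* is a finite directed graph with a start vertex, together with integer registers that are initially zero. Each edge carries an assignment $y:=\ell$ or an assertion $\ell\ne0$, where $\ell$ is an affine function of the registers with integer coefficients.

An *execution* is any walk from the start vertex. Passing a false assertion is a *violation*. A violation does not stop the execution. We call part of an execution *clean* if it contains no violation.

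Let $\Gamma$ be the set of edges, and define $\Phi$ as follows.

- If $w$ is not an execution, then $\Phi(w)=0$.
- If $w$ is an execution ending in an assertion $\ell\neq0$, then $\Phi(w)$ is the current value of $\ell$.
- Otherwise $\Phi(w)=1$.

This is a rational series of polynomial size. We keep one copy of the vector $(1,\text{registers})$ for each vertex, with only the copy for the current vertex nonzero, and add an output coordinate. By Proposition 3,
$$M_\Phi\not\models AGFe\iff\text{some infinite execution has finitely many violations.}\tag{4}$$

We now construct loops of doubly exponential length by repeated squaring, an idea due to Lipton [Lip76]. There is an extra difficulty here. Finitely many violations may leave the registers with unintended values, such as a negative value in a counter that is counting down to zero. Our loops must terminate even then.

Call a program fragment *escaping* if, from any register values, every execution that stays inside it forever has infinitely many violations. Let $b_j=2^{2^j}$.

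**Lemma 10.** *For each fragment $Q$ and each $j$, there is a fragment $\mathrm{Loop}_j[Q]$ of size $O(|Q|+j)$, using only fresh registers outside $Q$, with the following properties.*

1. *From any register values, a clean complete pass through $\mathrm{Loop}_j[Q]$ runs $Q$ exactly $b_j$ times. Conversely, any $b_j$ consecutive clean passes through $Q$ can be realized within a clean complete pass.*
2. *If $Q$ is escaping, then so is $\mathrm{Loop}_j[Q]$.*

**Proof:** Let $\mathrm{Loop}_0[Q]$ be $Q;Q$. Using fresh registers, define $\mathrm{Loop}_{j+1}[Q]$ to be

```
a1 := 1; a2 := 1
repeat
    Q
    z := 0; s1 := 0; s2 := 0
    Loop_j[ z := z+1; Scan_1; Scan_2 ]
    assert s1 ≠ 0; assert s2 ≠ 0
    either  assert l1 ≠ 1; a1 := n1+1; a2 := n2
    or      assert l1 ≠ 0; assert l2 ≠ 1; a1 := 1; a2 := n2+1
    or      assert l1 ≠ 0; assert l2 ≠ 0; exit
```

where, for $h=1,2$, the fragment $\mathrm{Scan}_h$ is

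```
either  assert a_h ≠ z; l_h := 0
or      assert s_h ≠ 1; s_h := 1; n_h := z; l_h := 1
```

There is a single recursive occurrence, and its body has constant size. The size bound follows.

Put $b=b_j$, and consider a clean iteration of the outer loop, starting from arbitrary register values. By induction, $z$ runs through $1,\dots,b$. The flag $s_h$ forces the second alternative of $\mathrm{Scan}_h$ to be taken exactly once. So after the inner loop we have $1\le n_h\le b$, with $l_h=1$ if $n_h=b$ and $l_h=0$ otherwise.

If $1\le a_h\le b$, then the second alternative must be taken when $z=a_h$, so $n_h=a_h$. In that case, making exactly this choice does give a clean pass through the inner loop.

Two consequences follow. First, every clean iteration that does not exit leaves $(a_2,a_1)$ in $\{1,\dots,b\}^2$, whatever its previous value. Second, if $(a_2,a_1)$ is already in this range, a clean iteration replaces it by its lexicographic successor, or exits if it equals $(b,b)$. Since a pass starts from $(1,1)$ and $b^2=b_{j+1}$, we obtain (1).

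For (2), suppose that an execution with finitely many violations stays in one pass forever. It cannot remain in $Q$, nor, by induction, in the inner loop. So it performs infinitely many iterations, and from some point on they are all clean. The first of these brings $(a_2,a_1)$ into range. The later ones increase it indefinitely within a finite set, a contradiction. $\Box$

### 5.2 Complexity

**Theorem 11.** *Deciding whether $M\models^{\mathtt{spr}}AGF(\Pr_i(p)=1/2)$ is EXPSPACE-complete.*

*If the formula holds and $M$ has $n$ states, then on every run the equation holds within any $2^{2^{n^{O(1)}}}$ consecutive times. For each $k$, there is a chain of size polynomial in $k$ that satisfies the formula and has a run on which the equation fails at $2^{2^k}$ consecutive times.*

**Proof:** Let $d\le n^2+1$ be the dimension of $\Phi_e$, and let $N=N(d)$. The upper bound on the gaps is given by Proposition 7.

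By the same proposition, $AGFe$ fails iff there are words $v$ and $w$, with $|w|=N$, such that $\Phi_e(vw')\ne0$ for every prefix $w'$ of $w$. For fixed $w$, the product of these $N+1$ values is a polynomial of degree at most $N+1$ in $xT_v$. By (R3) and (R4), we may assume that $|v|<(N+2)^d$.

Scale $x$, $g$ and the matrices to have integer entries. The product is then a nonzero integer with doubly exponentially many bits. Hence some prime with exponentially many bits does not divide it.

A nondeterministic algorithm guesses a modulus of that size and then guesses $vw$ letter by letter. It maintains the current vector modulo the modulus, and checks that the last $N+1$ values are nonzero. This uses exponential space. By Savitch's theorem, the problem is in EXPSPACE.

The lower bound is by reduction from the following problem: given a deterministic counter machine $C$ and a number $k$ in unary, does $C$ halt within $b_k$ steps from zero counters? This is EXPSPACE-hard, because three counters simulate an exponential space Turing machine in doubly exponential time [FMR68]. Consider the program

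```
forever
    pc := initial instruction; all counters := 0
    Loop_k[ Step ]
    assert pc ≠ λ, for each non-halting instruction λ
```

The fragment Step chooses an instruction $\lambda$ and asserts $pc\ne\lambda'$ for each $\lambda'\ne\lambda$. It then simulates $\lambda$ and updates $pc$, as follows.

- An increment is an assignment, and the halting instruction does nothing.
- The nonzero branch of a test on $c$ is $\mathtt{assert}\ c\ne0;\ c:=c-1$.
- The zero branch is $z:=0;\ \mathrm{Loop}_k[\,z:=z+1;\ \mathtt{assert}\ c\ne z\,]$.

In a clean round of the outer loop, the counters stay between $0$ and $b_k$. So the zero branch can be passed cleanly iff $c=0$. By Lemma 10(1), a clean complete round exists iff $C$ halts within $b_k$ steps. Such a round can then be repeated forever.

Conversely, by Lemma 10(2), an infinite execution with finitely many violations completes infinitely many rounds, and some of them are clean. By (4), the formula $AGFe$ fails iff $C$ halts within $b_k$ steps.

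For the lower bound on the gaps, take the program that repeats $\mathrm{Loop}_k[y:=0];\ \mathtt{assert}\ 0\ne0$ forever. Every infinite execution has infinitely many violations, and there is a clean stretch of length at least $b_k$. $\Box$

We remark that the theorem also holds for Shannon's equation $\Pr_i(p)=\mathrm{Prior}_i(p)$. For the upper bounds, the series additionally records the first state. For the lower bounds, we give the empty word the value zero, which makes the prior equal to $1/2$.

The next result shows that persistence has a smaller upper bound, while the fragment as a whole has no primitive recursive decision procedure. The second part follows the argument for polynomial automata in [BDSW17].

**Proposition 12.** *Under perfect recall, model checking $AFGe$ is in PSPACE. Model checking $A(q\,W\,e)$, for an atomic proposition $q$, is Ackermann-complete.*

**Proof:** By the proof of Proposition 7, $AFGe$ fails iff there are words $v,u$, with $u$ nonempty, such that $\Phi_e(vu^n)\ne0$ for infinitely many $n$. For $n\ge d$, this sequence satisfies a reversible linear recurrence of order at most $d$. So the condition is equivalent to $\Phi_e(vu^n)\ne0$ for some $d\le n<2d$.

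By (R3), we may take $|v|<d$. The value is a polynomial of degree less than $2d$ in the $d^2$ entries of $T_u$. Fixing the first letter of $u$ and applying (R3) and (R4), we may take $|u|\le(2d)^{d^2}$. After scaling to integers, the value has exponentially many bits. As before, we guess $v$, $n$ and a modulus, now with polynomially many bits. We then guess $u$ letter by letter while maintaining $T_u$ modulo the modulus. This uses polynomial space.

The formula $A(q\,W\,e)$ fails iff there is a path, ending in a state where $q$ is false, along which $e$ fails at every time. Extend the vector $xT_\rho$ by one variable that accumulates the product of the values of $\Phi_e$, and another that indicates $\neg q$. The product of these two variables is the output of a polynomial automaton, and the formula holds iff this output is always zero. Zeroness of polynomial automata is decidable in Ackermannian time [BDSW17].

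For hardness, control state reachability is Ackermann-hard for counter machines with increments, resets, and decrements that block at zero [Sch10]. Write each decrement as $\mathtt{assert}\ c\ne0;\ c:=c-1$. In $M_\Phi$, make $q$ false exactly when the observed edge enters the target state. The formula fails iff a clean execution reaches the target. $\Box$

### 5.3 Undecidable Extensions

We now show that several natural enlargements of the grammar are impossible. The undecidability of $EFe$ is essentially contained in the remarks on matrix semigroups in [MP15]. Part 3 uses the budget technique for lossy counter machines [May03]. Part 4 uses the classical method of recognizing invalid computations [BB74].

**Theorem 13.** *Under perfect recall, model checking is undecidable for each of the following fixed formulas.*

1. *$EFe$, $EFGe$, $EGFe$, $\Pr_i(Fe)=1$, $\Pr_i(FGe)=1$ and $\Pr_i(GFe)=1$.*
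2. *$\Pr_i(Ge)=0$.*
3. *$A(GFq\Rightarrow GFe)$.*
4. *$AG\neg K_j\neg e$, where $j$ is a second agent.*

**Proof:** (1) By reduction from mortality: it is undecidable whether some product of given $3\times3$ integer matrices $T_a$ is zero [Pat70]. Let $\Phi(w)$ be the sum of the squares of the entries of $T_w$, and consider $M_\Phi$.

If no product is zero, then $e$ never holds, and all six formulas fail. If $T_u=0$, then from every initial state $u$ almost surely occurs in the observations. After that $e$ holds forever, so all six formulas hold.

(2) Add a letter $\#$. Give words without $\#$ the value zero. Give a word $u\#v$, where $u$ contains no $\#$, the value $\Phi(u)$ from part 1. This series is rational. The letter $\#$ occurs almost surely, and every finite word has positive probability. So $Ge$ has positive probability iff some product is zero.

(3) By reduction from halting of a two-counter machine $C$. We use a program that begins by incrementing a budget register $y$ any number of times. It then repeats the following round, in which a star denotes any number of repetitions.

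```
y' := 0; (assert y ≠ 0; y := y-1; y' := y'+1)*; y := y'
c1 := 0; c2 := 0
follow the control graph of C from start to halt, using
    increment of c:   assert y ≠ 0; y := y-1; c := c+1
    nonzero branch:   assert c ≠ 0; c := c-1; y := y+1
    zero branch:      c := 0
for c = c1, c2:  (assert c ≠ 0; c := c-1; y := y+1)*
take a marked edge
```

Let $q$ hold when the marked edge is observed. The formula fails iff some execution has finitely many violations and completes infinitely many rounds. If $C$ halts, a large enough budget gives such an execution with no violations at all.

Conversely, take such an execution. Let $y_n$ be the value of $y$ after the first line of round $n$. This is a natural number, even if there have been violations. Once the violations have ceased, we have $y_{n+1}\le y_n$. The inequality is strict if round $n$ takes a zero branch with $c>0$. So some clean round takes no such branch, and it is a genuine halting computation of $C$.

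(4) Again let $C$ be a two-counter machine. Let $\Lambda$ be its set of transitions, where the two branches of a test count separately. Put $\Gamma=\Lambda\times\{0,1,2\}$, and call the second component a *mark*. Let $L$ consist of the words satisfying one of the following conditions.

- The $\Lambda$-component is not a walk from start to halt in the control graph.
- Exactly one letter has mark $2$, and it is a branch of a test on some counter $c$. Before it, the number of increments of $c$ minus the number of decrements of $c$ equals the number of marks $1$. That number is positive if the branch is a zero branch, and zero otherwise.

The equality of counts is the vanishing of a rational series, and the other conditions are regular. So $L$ is the zero set of a rational series $\Phi$.

A halting computation has no marking in $L$. Every other word over $\Lambda$ has one: if it is a walk from start to halt, place the mark $2$ on its first incorrect branch and choose the marks $1$ accordingly. In $M_\Phi$, let $j$ observe only the $\Lambda$-component. Then $AG\neg K_j\neg e$ holds iff $C$ does not halt. $\Box$

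Van der Meyden and Patra give an example separating knowledge from probability one for linear time formulas. Theorems 11 and 13 show that the distinction also affects decidability. Model checking $K_iGFe$, which amounts to model checking $AGFe$, is EXPSPACE-complete. Model checking $\Pr_i(GFe)=1$ is undecidable.

## 6 Conclusion

Under perfect recall, equations between subjective probabilities can be combined with nested knowledge, safety, persistence and recurrence without losing decidability. Existential reachability, fairness assumptions, probabilities of such properties, and the dual of the knowledge operator each lead to undecidability.

We have not settled the formula $AFe$. By Proposition 3 with a one-letter alphabet, it includes the Skolem problem. A decision procedure for that problem has recently been announced [Sko26], and none of our results depends on it. A natural next question is whether every chain that falsifies $AFe$ has an ultimately periodic run on which $e$ never holds. If so, König's lemma and a procedure for the Skolem problem would together decide $AFe$. Lemma 5 supplies such a run only up to finitely many exceptional times. We also leave open whether $AFGe$ can be checked in polynomial time.

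## References

[BB74] B. Baker and R. Book. Reversal-bounded multipushdown machines. *J. Comput. Syst. Sci.* 8, 1974.

[BDSW17] M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.

[BM76] J. Berstel and M. Mignotte. Deux propriétés décidables des suites récurrentes linéaires. *Bull. Soc. Math. France* 104, 1976.

[BR11] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[BRS06] D. Beauquier, A. Rabinovich and A. Slissenko. A logic of probability with decidable model checking. *J. Logic Comput.* 16, 2006.

[CF26] M. Carelli and B. Finkbeiner. Disintegration temporal logic for probabilistic hyperproperties. arXiv:2607.15223, 2026.

[CY95] C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42, 1995.

[EPSW03] G. Everest, A. van der Poorten, I. Shparlinski and T. Ward. *Recurrence Sequences*. AMS, 2003.

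[FMR68] P. Fischer, A. Meyer and A. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.

[Fra82] P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3, 1982.

[HK16] X. Huang and M. Kwiatkowska. Model checking probabilistic knowledge: a PSPACE case. *AAAI*, 2016.

[HLM11] X. Huang, C. Luo and R. van der Meyden. Symbolic model checking of probabilistic knowledge. *TARK*, 2011.

[Jac80] G. Jacob. Un théorème de factorisation des produits d'endomorphismes de $K^n$. *J. Algebra* 63, 1980.

[Lip76] R. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

[LY14] Y. Li and M. Ying. (Un)decidable problems about reachability of quantum systems. *CONCUR*, 2014. arXiv:1401.6249.

[LZC+15] Y. Li, N. Zhan, M. Chen, H. Lu and G. Wu. Termination analysis of polynomial programs with equality conditions. arXiv:1510.05201, 2015.

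[May03] R. Mayr. Undecidable problems in unreliable computations. *Theoret. Comput. Sci.* 297, 2003.

[MP15] R. van der Meyden and M. K. Patra. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003, 2015. Journal version in *ACM Trans. Comput. Logic* 21(4), 2020.

[MS99] R. van der Meyden and N. Shilov. Model checking knowledge and time in systems with perfect recall. *FSTTCS*, 1999.

[Pat70] M. Paterson. Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.* 49, 1970.

[Reu80] C. Reutenauer. An Ogden-like iteration lemma for rational power series. *Acta Informatica* 13, 1980.

[Sch10] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

[Sis94] A. P. Sistla. Safety, liveness and fairness in temporal logic. *Formal Aspects of Computing* 6, 1994.

[Sko26] Decidability of the Skolem problem for integer linear recurrence sequences. Preprint, arXiv:2612.20482, 2026.

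[Tur69] P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.

[Tze92] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21, 1992.
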